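# Tight Bounds for Matching Advice without a Probability Oracle, for One Resource or Several

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the matching advice problem, an agent relaxes some of its restrictions, within a budget, to improve its prospects in a random maximum matching. We consider the case where each incompatible resource is opened by relaxing any one of its associated restrictions. For this case, Trabelsi, Adiga, Kraus and Ravi obtained a $(1-1/e)$-approximation assuming a probability oracle, equal costs, a uniformly random matching and a demand of one resource. We give randomized algorithms that need no oracle and allow arbitrary costs, larger demands, and distributions proportional to products of edge weights. For unit demand, we determine the best achievable guarantee for every initial and optimal probability. In particular, the worst-case additive loss is $0.1141\ldots$, whereas the earlier bound allows $0.3678\ldots$. For any demand and any fixed $j$, we approximate the probability of receiving at least $j$ resources within $(1-1/e)^j-\varepsilon$ in polynomial time. These bounds are optimal unless NP = RP. We also show that, for unit demand and uniform matchings, our algorithm can be made deterministic if and only if the permanent of 0/1 matrices has a deterministic FPTAS.

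## 1 Introduction

When agents compete for too few resources, a PRINCIPAL can treat them fairly by drawing a maximum matching at random. An agent whose chances are poor may be willing to accept more resources, at some cost, and would like to know which compromises help most. Trabelsi, Adiga, Kraus and Ravi [1] formalized this question as the MATCHINGADVICE problem.

**Example:** An instructor needs three rooms for an examination. She could accept a distant building, a room without a projector, or an evening slot. Each concession opens some rooms, and other courses compete for them. She can afford only a few concessions.

The main approximation theorem of [1] (Theorem 2 there) concerns Multi-Choice-Single-Restriction incompatibility, where a resource is opened by relaxing any one of its associated restrictions. It gives the ratio $1-1/e$ for an agent who wants one resource, provided that all costs are equal, the matching is uniform, and an oracle supplies matching probabilities. Agents who want several resources, like our instructor, are left as future work. Their objective is not submodular, so the greedy analysis does not apply to them.

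**Summary of contributions.** All results concern Multi-Choice-Single-Restriction incompatibility. The algorithms are randomized, use no oracle, and allow arbitrary costs and product-weighted distributions, which include the uniform one. Throughout, $c=1-1/e$.

*1. The exact guarantee for one resource.* If the best achievable probability is $p^*$, we achieve at least
$$\frac{c\,p^*}{1-p^*/e}$$
in polynomial time, with a corresponding bound on the gain (Theorem 3). For $p^*=0.9$ this is $0.85$, compared with $c\,p^*\approx0.57$. The additive loss is always below $0.1142$.

*2. Several resources.* For every fixed demand, we approximate the whole distribution of the number of resources received (Theorem 4, our main result). This gives the ratio $c-\varepsilon$ for the expected number when the demand is fixed. It also gives the ratio $c^j-\varepsilon$ for the probability of receiving at least $j$ resources, for fixed $j$ and any demand (Corollary 1). If each resource can be opened by at most $\kappa$ restrictions, $c$ improves to $1-(1-1/\kappa)^\kappa$.

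*3. Matching hardness.* When $\kappa$ is unrestricted, none of the guarantees above can be improved by a constant unless NP = RP (Theorem 1). For unit demand this holds separately for each pair of rational initial and optimal probabilities below 1.

*4. The role of randomness.* For unit demand, unit costs and uniform matchings, a deterministic ratio of even $v^{\varepsilon-1}$ on graphs with $v$ nodes is possible if and only if the 0/1 permanent has a deterministic FPTAS (Theorem 2).

**Related work.** Later papers study advice for multi-round matchings [2] and advice that enlarges a maximum allocation [3], including allocations that give one agent several resources. Neither optimizes probabilities in a random allocation. To our knowledge, [1] has remained the best result for that objective.

Theorems 1 and 3 rest on a reduction to and from weighted coverage, combined with known tools: Feige's hardness theorem [4], the budgeted coverage algorithm of Khuller, Moss and Naor [5], and the permanent algorithm of Jerrum, Sinclair and Vigoda [6] (see [7] for a faster one). Deterministic approximation of the permanent has advanced recently [8, 9], but we know of no FPTAS.

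Theorem 4 needs more, and it uses the stability of matching polynomials, which goes back to Heilmann and Lieb [10]. Optimization with stable polynomials is studied in [11], and ratios of consecutive elementary symmetric polynomials arise in A-optimal design [12]. The closest technique is that of Brown, Laddha and Singh [13], who guess a small core of vectors so that a convex relaxation can be rounded in constant dimension. We borrow that plan. In our setting there is no matrix to which a concentration inequality applies, and coverage correlates the rounded variables, so we prove a different rounding lemma. The coverage relaxation and the constant $1-(1-1/\kappa)^\kappa$ come from Ageev and Sviridenko [14]. Discarding expensive items after enumeration is as in [15].

**Note:** Proofs not given in the main text appear in full in the appendix.

## 2 The Matching Advice Framework

### 2.1 Graph Representation and Problem Formulation

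**Agents, resources and restrictions.** A bipartite graph $G$ joins agents $X$ to compatible resources $Y$, where $|Y|=m$. The agent $x^*$ seeking advice has a set $R$ of restrictions with positive rational costs $\rho(r)$, and a budget $\beta$. A set $A\subseteq R$ is *feasible* if $\rho(A)\le\beta$. We write $N(A)$ for the resources compatible with $x^*$ once $A$ is relaxed.

**Resource allocation.** The agent $x^*$ has a *demand* $d$, with $1\le d\le m$. An *allocation* is a set of compatible pairs in which $x^*$ occurs at most $d$ times and every other node at most once. Each pair $(x,y)\in X\times Y$ has a positive integer weight $\omega(x,y)$, given in binary. The weight $\omega(M)$ of an allocation is the product of the weights of its pairs.

The PRINCIPAL draws an allocation of maximum cardinality with probability proportional to its weight. The *uniform rule* is the case $\omega\equiv1$. With $d=1$, it is the setting of Theorem 2 of [1].

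**Objectives.** Let $K_A$ be the number of resources that $x^*$ receives after relaxing $A$. Put $p_j(A)=\Pr[K_A\ge j]$ and $p=p_1$. The *gain* is $g(A)=p(A)-p(\varnothing)$. We seek a feasible set maximizing $g$, $p_j$ or $\mathbb E K_A$.

The input length is $n$. "With high probability" means with probability at least $1-2^{-n}$.

### 2.2 An Example

Suppose each resource has $D$ competing agents who accept nothing else, and the rule is uniform. If $|N(A)|=t$, then
$$\Pr[K_A=i]\ \propto\ \binom ti D^{-i},\qquad 0\le i\le d. \tag{1}$$
For $d=2$, the probability $p_2$ is $0$ when $t\le1$ and $1/(D+1)^2$ when $t=2$. So $p_2$ is not submodular.

### 2.3 Incompatibility Types

We always assume Multi-Choice-Single-Restriction incompatibility. That is, each restriction $r$ *opens* a set $N_r\subseteq Y\setminus N(\varnothing)$, and
$$N(A)=N(\varnothing)\cup\bigcup_{r\in A}N_r .$$
Let $\kappa\ge1$ bound the number of restrictions that open any one resource, and set
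$$\gamma=1-(1-1/\kappa)^\kappa>c .$$
The Single-Choice-Single-Restriction case is $\kappa=1$, where $\gamma=1$.

## 3 Preliminaries

Let $H=G-x^*$, and let $\nu$ denote the size of a maximum matching. For $T\subseteq Y$ put
$$\operatorname{rk}(T)=|T|+\nu(H-T)-\nu(H).$$
This is the rank function of the dual of the transversal matroid that $H$ induces on $Y$.

**Lemma 1.** *Let $s=\min(d,\operatorname{rk}N(A))$ and $t=\min(d,|N(A)|)$. For $j\le t$, the largest allocations that give $x^*$ exactly $j$ resources have size $\nu_j=\nu(H)+\min(j,\operatorname{rk}N(A))$. If $M_j(A)\ge1$ is their total weight, then $K_A$ takes exactly the values $j=s,\dots,t$, with probabilities proportional to $M_j(A)$.*

**Proof:** The largest allocation giving $x^*$ the set $T$ has size $\nu(H)+\operatorname{rk}(T)$. The largest rank of a $j$-subset of $N(A)$ is $\min(j,\operatorname{rk}N(A))$. Finally, $\nu_j$ is maximal exactly for $s\le j\le t$. ∎

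**Definition 1 (Odds).** For $1\le j\le d$, let
$$\theta_j(A)=\begin{cases}\infty,& j\le s,\\ \Pr[K_A=j]/\Pr[K_A=j-1],& s<j\le t,\\ 0,& j>t.\end{cases}$$

The odds determine the distribution of $K_A$. For $d=1$ we have $\theta_1=p/(1-p)$. We use the convention $0\cdot\infty=0$.

To treat finite and infinite odds together, we use a generating polynomial. Fix an integer $\lambda\ge1$, join $x^*$ to every resource, and define
$$W(z)=\sum_M\lambda^{|M|}\,\omega(M)\prod_{(x^*,y)\in M}z_y .$$
The sum runs over all edge sets in which every node other than $x^*$ has degree at most one. The polynomial is multiaffine, and every monomial $\prod_{y\in T}z_y$ has a positive integer coefficient.

Let $W_j$ be the part of $W$ of degree $j$. Let $D_j$ be the set of nonnegative vectors with at least $j$ positive coordinates. On $D_j$ put
$$F_j=\log W_j,\qquad q_j=W_j/W_{j-1}\quad(j\ge1),$$
and set $q_j=0$ on the rest of the nonnegative orthant. We write $W_j(A)$, $F_j(A)$ and $q_j(A)$ for the values at the indicator vector $\mathbf 1_{N(A)}$.

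**Lemma 2.** *For $1\le j\le m$, the following hold.*

*(a) On $D_j$, the function $F_j$ is concave. Its partial derivatives are nonnegative and nonincreasing in every coordinate.*

*(b) On the nonnegative orthant, $q_j$ is nondecreasing, concave and homogeneous of degree one.*

*(c) For each $A$, the sequence $q_1(A),2q_2(A),3q_3(A),\dots$ is nonincreasing.*

**Proof (Idea):** The polynomial $W_j(z)+vW_{j-1}(z)$ is real stable. See Appendix A.

Let $U=\prod_{(x,y)\in X\times Y}(1+\omega(x,y))$. This number has polynomially many bits.

**Lemma 3.** *Let $0<\eta\le1/20$ and $\lambda\ge U^2/\eta$.*

*(a) If $\theta_j(A)$ is finite, then it is at most $U$, and $q_j(A)$ is within a factor $1+\eta$ of it.*

*(b) If $\theta_j(A)=\infty$, then $q_j(A)\ge\lambda/U$.*

*(c) As $\lambda\to\infty$, the distribution proportional to $(W_0(A),\dots,W_d(A))$ tends to that of $K_A$.*

**Proof:** All edge sets together have weight at most $U$. So for $j\le t$,
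$$W_j(A)=\lambda^{\nu_j}(M_j(A)+e_j),\qquad 0\le e_j\le U/\lambda,\qquad 1\le M_j(A)+e_j\le U. \tag{2}$$
By Lemma 1, $\nu_j-\nu_{j-1}$ equals $1$ for $j\le s$ and $0$ for $s<j\le t$. For $t<j\le d$, both $q_j(A)$ and $\theta_j(A)$ vanish. All three parts follow. ∎

## 4 Hardness Results

**Theorem 1.** *Fix $1\le j\le d$ and $\varepsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm does any of the following with probability $2/3$, even for unit costs and the uniform rule.*

*(a) For $d=1$ and fixed rationals $0\le a<b$: given an instance with $\theta_1(\varnothing)=a$ and optimal odds $b$, find a feasible $A$ with $\theta_1(A)\ge a+(c+\varepsilon)(b-a)$.*

*(b) Approximate the maximum of $p_j$ within $c^j+\varepsilon$.*

*(c) Approximate the maximum of $\mathbb EK_A$ within $c+\varepsilon$.*

**Proof (Idea):** We embed Feige's coverage instances in the example of Section 2.2. The number of competitors controls the optimal odds. See Appendix B.

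The next result shows that the oracle of [1] is hard to remove deterministically, even when there are only two options.

**Theorem 2.** *Consider unit demand, unit costs and the uniform rule, and fix $0<\varepsilon<1$. The following are equivalent.*

*(i) The permanent of 0/1 matrices has a deterministic FPTAS.*

*(ii) A deterministic polynomial-time algorithm achieves the guarantee of Theorem 3 below.*

*(iii) A deterministic polynomial-time algorithm achieves at least $v^{\varepsilon-1}$ times the optimal gain on instances with $v$ nodes, two restrictions, $\kappa=1$ and budget 1.*

**Proof (Idea):** Chaining copies of a graph amplifies a slight imbalance between two matching counts. The better restriction then reveals which count is larger. See Appendix B.

## 5 Algorithms for Advice Frameworks

### 5.1 One Resource

For a weighted bipartite graph $J$, let $M(J)$ be the total weight of its maximum matchings. Put
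$$w_y=\omega(x^*,y)\,M(H-y)/M(H)$$
if $\operatorname{rk}(\{y\})=0$, and $w_y=\infty$ otherwise. For $d=1$, Lemma 1 gives
$$\theta_1(A)=\sum_{y\in N(A)}w_y. \tag{3}$$
So the odds form a weighted coverage function.

**Theorem 3.** *Let $d=1$, with arbitrary costs and weights. A randomized polynomial-time algorithm returns, with high probability, a feasible set $A$ such that*
$$\theta_1(A)\ge\theta_1(\varnothing)/e+c\,\theta_1(A^*)\quad\text{for every feasible }A^*. \tag{4}$$
*Consequently, if $p_0=p(\varnothing)<1$ and $p^*$, $g^*$ are the optimal probability and gain, then*
$$g(A)\ge\frac{c\,g^*}{1-\dfrac{g^*}{e(1-p_0)}},\qquad p(A)\ge\frac{c\,p^*}{1-p^*/e},\qquad p^*-p(A)\le\frac{1-\sqrt c}{1+\sqrt c}<0.1142 .$$

**Proof (Idea):** We estimate the weights $w_y$ and solve the budgeted coverage problem. Guessing one restriction creates enough slack to absorb the estimation error. See Appendix C.

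The bound on $g(A)$ is strictly larger than $cg^*$ whenever $g^*>0$. By Theorem 1(a), inequality (4) is best possible for every pair of rational initial and optimal odds. Taking $a=0$ and $b$ close to $1/\sqrt c$ shows that the additive constant is best possible too.

### 5.2 Several Resources

For $d\ge2$ the odds are no longer coverage functions, and there are $d$ of them to control at once. Nevertheless, (4) extends to all of them with an arbitrarily small loss.

**Theorem 4.** *Let $0<\varepsilon<1/2$, with arbitrary costs and weights. A randomized algorithm running in time $n^{O(d^4/\varepsilon^3)}$ outputs a list of feasible sets with the following property, with high probability. For every feasible $A^*$, some set $A$ in the list satisfies*
$$\theta_j(A)\ge(1-\varepsilon)\big[(1-\gamma)\,\theta_j(\varnothing)+\gamma\,\theta_j(A^*)\big]\qquad\text{for all }1\le j\le d. \tag{5}$$

The parameters are
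$$\eta=\frac\varepsilon{10},\qquad \delta=\frac{\eta^3}{12d^2},\qquad k=\Big\lceil d+\frac d\delta\Big\rceil,\qquad \lambda=\Big\lceil \frac{U^2}\eta\Big\rceil,\qquad \xi=\frac\delta{20m}.$$

**Algorithm 1.**

1. Estimate all coefficients of $W_0,\dots,W_d$ within a factor $e^{\xi}$ (Section 6).
2. Add to the list every feasible set with fewer than $d$ restrictions.
3. For each feasible *core* $C$ with $|C|\le dk$ and $|N(C)|\ge d$, and each $\tau\in(\eta\mathbb Z)^d$ with all $|\tau_j|\le\log(U\lambda^m)+1$, do the following.
   - **Filter.** Put $\beta_C=\beta-\rho(C)$. Let $L$ consist of the $r\notin C$ such that $\rho(r)\le\eta^2\beta_C/4$ and the estimate of $F_j(C+r)-F_j(C)$ is at most $3\delta/2$ for all $j\le d$.
   - **Relax.** Maximize $\Phi(z)=\min_{j\le d}(\log q_j(z)-\tau_j)$, within additive error $\eta$, over $(x,z)\in[0,1]^L\times[0,1]^Y$ subject to
   $$\sum_{r\in L}\rho(r)x_r\le\beta_C,\qquad z_y=1\ \ (y\in N(C)),\qquad z_y\le\sum_{r\in L:\,y\in N_r}x_r\ \ (y\notin N(C)).$$
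   - **Round.** Form $B\subseteq L$ by including each $r$ independently with probability $(1-\eta)x_r$. Add $C\cup B$ to the list if it is feasible. Repeat this step $n+2+\lceil\log_2Q\rceil$ times, where $Q$ is the number of pairs $(C,\tau)$.

Assume that the estimates in Step 1 are accurate. Then every $r\in L$ has true increments $F_j(C+r)-F_j(C)\le2\delta$. Conversely, $L$ contains every $r\notin C$ that meets the cost bound and has true increments at most $\delta$. The analysis uses three lemmas, all proved in Appendix D.

**Lemma 4 (Core).** *If $A^*$ is feasible and $|N(A^*)|\ge d$, then there are a core $C\subseteq A^*$ and a set $O\subseteq A^*\cap L$ with $q_j(C\cup O)\ge e^{-\eta}q_j(A^*)$ for all $j\le d$.*

**Lemma 5 (Relaxation).** *Given the estimates, the Relax step can be carried out in time polynomial in $n^d$ and $1/\varepsilon$.*

**Lemma 6 (Rounding).** *Let $u=\mathbb E\,\mathbf 1_{N(C\cup B)}$. With probability at least $1/2$, the set $C\cup B$ is feasible and $|F_j(C\cup B)-F_j(u)|\le2\eta$ for all $j\le d$.*

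Lemma 6 is the main step. It gives two-sided control, which we need because $q_j$ is a ratio, and it holds however much the sets $N_r$ overlap.

**Proof of Theorem 4:** With high probability, Step 1 is accurate and, for every pair $(C,\tau)$, some repetition has the outcome described in Lemma 6. Assume this, and fix a feasible $A^*$. We first find a set $A$ in the list with
$$q_j(A)\ge(1-8\eta)\big[(1-\gamma)q_j(\varnothing)+\gamma q_j(A^*)\big]\qquad(j\le d). \tag{6}$$

If $|N(A^*)|<d$, then some subset of $A^*$ with fewer than $d$ members opens the same resources. It is listed in Step 2, and it satisfies (6) because $q_j$ is nondecreasing.

Otherwise, take $C$ and $O$ from Lemma 4. Let $\tau_j$ be $\log q_j(C\cup O)$ rounded down to a multiple of $\eta$. This value is in the enumerated range, since $1\le W_i(C\cup O)\le U\lambda^m$ for $i\le d$. The pair $(\mathbf 1_O,\mathbf 1_{N(C\cup O)})$ satisfies the constraints and has $\Phi\ge0$. So the computed point $(x,z)$ has
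$$q_j(z)\ge e^{-3\eta}q_j(A^*)\qquad(j\le d).$$

For $y\notin N(C)$, the AM–GM inequality and the concavity of $a\mapsto1-(1-a/\kappa)^\kappa$ on $[0,1]$ give
$$u_y\ge1-\big(1-(1-\eta)z_y/\kappa\big)^\kappa\ge(1-\eta)\gamma z_y .$$
Also $u_y=1$ on $N(C)\supseteq N(\varnothing)$. Hence $u\ge(1-\eta)[(1-\gamma)\mathbf 1_{N(\varnothing)}+\gamma z]$, and Lemma 2(b) yields
$$q_j(u)\ge(1-\eta)\big[(1-\gamma)q_j(\varnothing)+\gamma q_j(z)\big].$$
For a successful rounding, $A=C\cup B$ has $q_j(A)\ge e^{-4\eta}q_j(u)$. (For $j=1$, recall that $F_0$ is constant.) This proves (6).

We now pass to the odds by Lemma 3. Inequality (5) is trivial if $\theta_j(A)=\infty$, so suppose that $\theta_j(A)$ is finite. Then $q_j(A)\le2U$. If $\theta_j(A^*)$ were infinite, (6) would give $q_j(A)\ge0.6\,c\,\lambda/U>2U$. So $\theta_j(A^*)$ is finite, and by monotonicity of rank so is $\theta_j(\varnothing)$. Thus (6) implies (5), since $(1-8\eta)/(1+\eta)^2\ge1-10\eta$.

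There are $n^{O(dk)}$ cores and $(n/\eta)^{O(d)}$ vectors $\tau$, and $dk=O(d^4/\varepsilon^3)$. This gives the running time. ∎

**Corollary 1.** *For each fixed $\varepsilon>0$, with arbitrary costs and weights, there are randomized polynomial-time algorithms that approximate*

*(a) the maximum of $p_j$ within $\gamma^j-\varepsilon$, for fixed $j$ and any demand $d\ge j$ given in the input;*

*(b) the maximum of $\mathbb EK_A$ within $\gamma-\varepsilon$, for fixed $d$.*

The proof is in Appendix D. Since $\gamma>c$, these ratios match Theorem 1(b) and (c). For $\kappa=1$, they are approximation schemes.

## 6 Computing Matching Probability

We use the following theorem of [6]. The permanent of a nonnegative integer matrix can be estimated within a factor $e^\xi$, with failure probability $\alpha$, in time polynomial in the input length, $1/\xi$ and $\log(1/\alpha)$. Two standard padding constructions put our quantities in this form. Let $J$ have sides of sizes $n_1,n_2$ and weight matrix $\Omega$, with zeros at non-edges.

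**Maximum matchings.** Append $n_1-\nu(J)$ columns and $n_2-\nu(J)$ rows to $\Omega$. Put zeros where new rows meet new columns and ones in the other new entries. The permanent is $(n_1-\nu(J))!\,(n_2-\nu(J))!\,M(J)$. Under the uniform rule, this is a 0/1 matrix.

**All matchings.** Append $n_2$ all-one rows to $[\lambda\Omega\mid I_{n_1}]$. The permanent is $n_2!\,Z(J)$, where $Z(J)=\sum_M\lambda^{|M|}\omega(M)$ sums over all matchings of $J$.

The first construction estimates the weights $w_y$. The second carries out Step 1 of Algorithm 1, because the coefficient of $\prod_{y\in T}z_y$ in $W$ is $\lambda^{|T|}Z(H-T)\prod_{y\in T}\omega(x^*,y)$.

The same estimates let us compare the sets in the list. The sizes $\nu_j$ are computable exactly. So (2) gives every $M_j(A)$, and hence every $\Pr[K_A=j]$, within a factor $1+O(\eta)$.

## 7 Limitations and Future Work

The exponent in Theorem 4 is large, and we report no experiments. It would be useful to know whether the running time can be made $f(d,\varepsilon)\,n^{O(1)}$. Our hardness results use unrestricted $\kappa$, so they do not show that $\gamma$ is optimal for a fixed $\kappa$. For $d\ge2$ we approximate probabilities and expectations, but not their gains over the initial values. We do not treat resources that need several restrictions to be relaxed together, advice to several agents, or lotteries that are not product-weighted.

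## References

1. Y. Trabelsi, A. Adiga, S. Kraus, S. S. Ravi. Resource allocation to agents with restrictions: maximizing likelihood with minimum compromise. EUMAS 2022. arXiv:2209.05170.
2. Y. Trabelsi, A. Adiga, S. Kraus, S. S. Ravi, D. J. Rosenkrantz. Resource sharing through multi-round matchings. arXiv:2211.17199.
3. Y. Trabelsi, A. Adiga, Y. Aumann, S. Kraus, S. S. Ravi. Facilitating matches on allocation platforms. arXiv:2508.18325.
4. U. Feige. A threshold of ln n for approximating set cover. J. ACM 45, 1998.
5. S. Khuller, A. Moss, J. Naor. The budgeted maximum coverage problem. Inf. Process. Lett. 70, 1999.
6. M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. J. ACM 51, 2004.
7. X. Chen, H. Guo, E. Vigoda, X. Yang. An Õ(n³)-time FPRAS for the permanent. arXiv:2609.20717.
8. D. Dong, V. Jain. A deterministic (1+ε)ⁿ approximation for the permanent of a nonnegative matrix. arXiv:2609.11049.
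9. S. Kudria, J. Luo, M. Majid. Subexponential approximation of the permanent in deterministic polynomial time. arXiv:2609.10516.
10. O. Heilmann, E. Lieb. Theory of monomer-dimer systems. Commun. Math. Phys. 25, 1972.
11. D. Straszak, N. Vishnoi. Real stable polynomials and matroids: optimization and counting. arXiv:1611.04548.
12. A. Nikolov, M. Singh, U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. arXiv:1802.08318.
13. A. Brown, A. Laddha, M. Singh. Maximizing the minimum eigenvalue in constant dimension. arXiv:2401.14317.
14. A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. 8, 2004.
15. A. Kulik, H. Shachnai, T. Tamir. Approximations for monotone and non-monotone submodular maximization with knapsack constraints. arXiv:1101.2940.
16. J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. J. Amer. Math. Soc. 22, 2009.
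17. P. Brändén. Polynomials with the half-plane property and matroid theory. Adv. Math. 216, 2007.
18. L. Gårding. An inequality for hyperbolic polynomials. J. Math. Mech. 8, 1959.
19. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

# Appendix

## A Additional Material for Section 3

A real polynomial is *stable* if it has no zero at which all variables have positive imaginary part. We use four known facts.

- **(S1)** Fixing a variable of a stable polynomial at a real value gives a stable or identically zero polynomial. Elementary symmetric polynomials $e_j$ are stable (see [16]).
- **(S2)** The homogenization of a stable polynomial with nonnegative coefficients is stable [16, Theorem 4.5].
- **(S3)** If $Q$ is multiaffine and stable, then $\partial_aQ\,\partial_bQ\ge Q\,\partial_a\partial_bQ$ at all real points [17].
- **(S4)** Let $Q$ be homogeneous and stable with nonnegative coefficients. The component of $\{Q\ne0\}$ in real space that contains the positive orthant is convex, and $\log Q$ is concave on it [18].

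**Proof of Lemma 2.** We first check that $W$ is stable, a form of the Heilmann–Lieb theorem. Let $Q$ be stable, let $b\ge0$, and let all coordinates of $z$ have positive imaginary part. The roots of $t\mapsto Q(z+tb)$ lie in the open lower half-plane. So $\langle b,\nabla Q(z)\rangle/Q(z)$ is zero or has negative imaginary part, and it is never $-1$. Hence $Q+\langle b,\nabla Q\rangle$ is stable. It follows that
$$P(z)=\prod_{x\ne x^*}\Big(1+\lambda\sum_{y:\,(x,y)\in H}\omega(x,y)\,\partial_y\Big)\prod_{y\in Y}z_y$$
is stable. This polynomial is the sum, over matchings $M$ of $H$, of $\lambda^{|M|}\omega(M)$ times the product of $z_y$ over the unmatched resources. Substituting $1+\lambda\omega(x^*,y)z_y$ for $z_y$ gives $W$, so $W$ is stable.

Next, fix $z$ with positive imaginary parts and factor
$$\sum_iW_i(z)\,t^{m-i}=W_0\prod_{i=1}^m(t+\mu_i).$$
By (S2), no root has positive imaginary part. By (S1), no root is real, since fixing a real $t$ leaves the nonzero term $W_m$. So every $\mu_i$ has positive imaginary part. Therefore
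$$Q(z,v):=W_j(z)+vW_{j-1}(z)=W_0\,e_j(\mu_1,\dots,\mu_m,v)$$
is nonzero whenever $\operatorname{Im}v>0$. Thus $Q$ is stable, as well as homogeneous and multiaffine.

We prove (a) and (b) for positive $z$. They extend to $D_j$ by continuity.

(a) By (S4) at $v=0$, the function $F_j$ is concave. By (S3) at $v=0$, we have $\partial_y\partial_{y'}F_j\le0$ for all $y,y'$. The first derivatives are nonnegative because the coefficients are.

(b) Applying (S3) to $z_y$ and $v$ gives $W_{j-1}\,\partial_yW_j\ge W_j\,\partial_yW_{j-1}$, so $q_j$ is nondecreasing. Now consider the convex component in (S4). For $z>0$ it contains the ray $\{(z,v):v>-q_j(z)\}$, which is connected, avoids the zeros of $Q$ and meets the positive orthant. By convexity it contains no point $(z,v)$ with $v\le-q_j(z)$, since $Q$ vanishes at $v=-q_j(z)$. So the strict epigraph of $-q_j$ is convex, and $q_j$ is concave. Homogeneity is clear. If one of two points lies outside $D_j$, the concavity inequality follows from monotonicity and homogeneity.

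(c) By (S1), the polynomial $t\mapsto W(t\mathbf 1_{N(A)})$ is stable, hence real-rooted. Newton's inequalities give $jq_j(A)\ge(j+1)q_{j+1}(A)$. ∎

## B Additional Material for Section 4

**I. Proof of Theorem 1.** Feige [4] proved the following for each $\varepsilon'>0$. Given a set system on $u$ elements and an integer $k$, it is NP-hard to distinguish the *yes* case, where some $k$ sets cover all elements, from the *no* case, where any $k$ sets cover at most $(c+\varepsilon')u$.

Given rationals $0\le a<b$, replicate the elements so that $u\ge d$ and both $D=u/(b-a)$ and $aD$ are integers. Create one resource per element, and $aD$ further resources that are compatible with $x^*$ from the start. Give every resource $D$ private competitors. Each set becomes a restriction of cost 1 that opens its elements, and the budget is $k$. Formula (1) applies to this instance.

(a) If $A$ covers $t$ elements, then $\theta_1(A)=a+(b-a)t/u$. In the yes case the optimal odds are $b$, and the required output covers at least $(c+\varepsilon)u$ elements.

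(b), (c) Take $a=0$ and $b<1$, and let $A$ cover $t$ elements. The numbers $a_i=\binom tiD^{-i}$ satisfy $ia_i\le(t/D)a_{i-1}\le b\,a_{i-1}$. Hence
$$(1-b)a_j\le p_j(A)\le\frac{a_j}{1-b},\qquad (1-b)\frac tD\le\mathbb EK_A\le\frac tD .$$
In the yes case, $A$ therefore achieves at most $(1-b)^{-2}(t/u)^j$ times the optimal $p_j$. It achieves at most $(1-b)^{-1}t/u$ times the optimal expectation. For small enough constants $b$ and $\varepsilon'$, the required output has $t>(c+\varepsilon')u$.

In each part, we run the algorithm for its polynomial time bound and accept if it outputs at most $k$ sets covering more than $(c+\varepsilon')u$ elements. This never accepts a no instance, so NP = RP. ∎

**II. Proof of Theorem 2.**

(i)⇒(ii). The algorithm of Theorem 3 uses randomness only to estimate permanents. Under the uniform rule, these are permanents of 0/1 matrices.

(ii)⇒(iii). We have $v^{\varepsilon-1}\le c$ for all large $v$. Smaller instances can be solved by brute force.

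(iii)⇒(i). Call a bipartite graph $J$ a *link* if it has one more agent than resources and two marked agents $a\ne b$ with $h(a),h(b)>0$. Here $h(x)$ is the number of perfect matchings of $J-x$. The *ratio* of the link is $h(b)/h(a)$. We write $|J|$ for its number of nodes.

Two links $J,J'$ can be *glued* by identifying $b$ with $a'$ and marking $a$ and $b'$. Counting the nodes on each side shows which side must use the shared agent. The new count is $h(x)h'(a')$ for an agent $x$ of $J$, and $h(b)h'(x')$ for an agent $x'$ of $J'$. In particular, ratios multiply under gluing.

*A comparison test.* Let $J$ have ratio $\varrho$, and let $\sigma=1+1/\mu$ for a positive integer $\mu$. We give a test, running in time polynomial in $|J|$ and $\mu$, that answers "high" if $\varrho\ge\sigma$ and "low" if $\varrho\le1/\sigma$.

Let $\Lambda\ge2$ be an integer chosen below, and let $k=\mu\lceil\log_2\Lambda\rceil$, so that $\sigma^k\ge\Lambda$. Glue $2k$ copies of $J$ into a chain. Let $X_1$ and $X_2$ be the agents of the first and last $k$ copies. Let $\alpha_i$ be the fraction of the chain's maximum matchings whose unmatched agent lies in $X_i$. The gluing formulas give $\alpha_2=\varrho^k\alpha_1$, and clearly $\alpha_1+\alpha_2\ge1$.

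For $i=1,2$, take $\Lambda$ fresh copies of the chain and a new resource $y_i$ adjacent to the agents of $X_i$ in all these copies. The agent $x^*$ starts with no compatible resource, and restriction $r_i$ opens $y_i$.

Every maximum matching covers all resources. If $x^*$ does not take $y_i$, then $y_i$ takes the spare agent of one of its $\Lambda$ chains, and that agent must lie in $X_i$. So $\theta_1(\{r_i\})=1/(\Lambda\alpha_i)$, and
$$g(\{r_i\})=\frac1{1+\Lambda\alpha_i}.$$

If $\varrho\ge\sigma$, then $\alpha_1\le1/\Lambda$ and $\alpha_2\ge1/2$. Thus $g(\{r_1\})\ge1/2$ and $g(\{r_2\})\le2/\Lambda$. The instance has $v=O(\mu|J|\Lambda\log\Lambda)$ nodes, so we can choose $\Lambda$ polynomial in $\mu|J|$ with $4/\Lambda<v^{\varepsilon-1}$. The algorithm in (iii) must then return $\{r_1\}$. Symmetrically, it must return $\{r_2\}$ if $\varrho\le1/\sigma$. This is the test.

*Estimating a ratio.* For an integer $s\ge1$, take agents $a,b,x_1,\dots,x_s$ and resources $y_0,\dots,y_s$. Join $a$ to $y_1,\dots,y_s$, each $x_i$ to $y_i$ and $y_0$, and $b$ to $y_0$. This link has ratio $s$, and exchanging its marks gives $1/s$. By gluing, we obtain links of ratio $\sigma^{-i}$ and size $O(\mu|i|)$ for all integers $i\ne0$.

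Since $1/|J|!\le\varrho\le|J|!$, choose a polynomially bounded $I$ with $\sigma^{I-1}\ge|J|!$. Test a link of ratio $\varrho\sigma^{-i}$ for each $|i|\le I$. The answer is high at $-I$ and low at $I$, so it is high at some $i$ and low at $i+1$. Then $\sigma^{i-1}<\varrho<\sigma^{i+2}$. This is an FPTAS for the ratio of a link.

*Estimating a permanent.* Let $J_0$ be a bipartite graph with a perfect matching, and let $(a,y)$ be an edge of that matching. Add an agent $b$ adjacent only to $y$. The resulting link has ratio $M(J_0)/M(J_0-a-y)$. Deleting the edges of the perfect matching one at a time, with their endpoints, expresses $M(J_0)$ as a product of at most $|J_0|/2$ such ratios. Estimating each of them gives an FPTAS. A zero permanent is detected by a matching algorithm. ∎

## C Additional Material for Section 5.1

**Proof of Theorem 3.** We can test whether $w_y=\infty$ with a matching algorithm. If $N(\varnothing)$ contains such a resource, or an affordable restriction opens one, we achieve $p=1$ directly.

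Otherwise, discard the unaffordable restrictions. If none remains, return $\varnothing$. By (3), the function $\varphi(A)=\theta_1(A)-\theta_1(\varnothing)$ is a finite weighted coverage function. Estimate its weights within a factor $e^{1/(10|R|)}$, and call the resulting function $\hat\varphi$.

Budgeted weighted coverage has a deterministic polynomial-time $c$-approximation [5]. For each $r\in R$, include $r$ and apply that algorithm to the remaining resources and budget. Return the best set $A$ according to $\hat\varphi$.

Let $O$ maximize $\hat\varphi$ among feasible sets. Some $r\in O$ has $\hat\varphi(\{r\})\ge\hat\varphi(O)/|R|$. Hence
$$\hat\varphi(A)\ge\hat\varphi(\{r\})+c\big(\hat\varphi(O)-\hat\varphi(\{r\})\big)\ge c\Big(1+\frac1{(e-1)|R|}\Big)\hat\varphi(O).$$
The factor in parentheses exceeds $e^{1/(5|R|)}$. So $\varphi(A)\ge c\,\varphi(A^*)$ for every feasible $A^*$, which is (4).

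For the consequences, put $\psi=\varphi/(1+\theta_1(\varnothing))$. Then $g/(1-p_0)=\psi/(1+\psi)$. If $\psi/(1+\psi)=h$, then
$$\frac{c\psi}{1+c\psi}=\frac{ch}{1-h/e}.$$
This gives the bound on $g(A)$. The same identity, applied to $\theta_1(A)\ge c\,\theta_1(A^*)$, gives the bound on $p(A)$. Finally, for $\theta>0$,
$$\frac\theta{1+\theta}-\frac{c\theta}{1+c\theta}=\frac{1-c}{1+c+1/\theta+c\theta}\le\frac{1-\sqrt c}{1+\sqrt c},$$
with equality at $\theta=1/\sqrt c$. ∎

## D Additional Material for Section 5.2

Lemma 2(a) implies diminishing returns for restrictions. If $S\subseteq S'$ and $|N(S)|\ge j$, then
$$0\le F_j(S'+r)-F_j(S')\le F_j(S+r)-F_j(S). \tag{7}$$
Indeed, at $S'$ the restriction $r$ opens a subset of what it opens at $S$, and the gradient is no larger.

**I. Proof of Lemma 4.** If $|A^*|\le k$, take $C=A^*$ and $O=\varnothing$. Otherwise, for each $1\le j\le d$, let $C_j$ be a $k$-subset of $A^*$ that maximizes $W_j$. Any $j$ resources of $N(A^*)$ are made compatible by at most $j\le k$ restrictions, so $|N(C_j)|\ge j$.

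Let $r\in A^*\setminus C_j$ and $C'=C_j+r$. Each $j$-subset of $N(C')$ remains inside $N(C'-r')$ for at least $k+1-j$ choices of $r'\in C'$. Hence
$$(k+1-j)\,W_j(C')\le\sum_{r'\in C'}W_j(C'-r')\le(k+1)\,W_j(C_j).$$
It follows that $F_j(C_j+r)-F_j(C_j)\le j/(k+1-j)\le\delta$.

Let $C=\bigcup_jC_j$, which is a core. By (7), every $r\in A^*\setminus C$ raises every $F_j$ by at most $\delta$ at any superset of $C$. At most $4/\eta^2$ members of $A^*\setminus C$ cost more than $\eta^2\beta_C/4$. Let $O$ consist of the other members, so that $O\subseteq L$.

Passing from $A^*$ to $C\cup O$ lowers $F_j$ by at most $4\delta/\eta^2\le\eta$, and it does not raise $F_{j-1}$. ∎

**II. Proof of Lemma 5.** By Lemma 2(b), $\Phi$ is concave on the polytope. The only coordinates of $z$ that vary are those with $y\in N(C\cup L)\setminus N(C)$. For these, Lemma 2(a) and multiaffinity give
$$0\le\partial_yF_j(z)\le\partial_yF_j(\mathbf 1_{N(C)})=\frac{W_j(\mathbf 1_{N(C)}+\mathbf 1_{\{y\}})}{W_j(C)}-1\le e^{2\delta}-1\le1 .$$

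The estimated coefficients determine $F_j$ within additive error $\xi$, and $\partial_yF_j$ within a factor $e^{2\xi}$. So they determine $\log q_j$ within $2\xi$, and each of its relevant partial derivatives within $6\xi$.

At a point $z$, choose $j$ minimizing the estimate of $\log q_j(z)-\tau_j$. Let $s$ be the estimated gradient of $\log q_j$ on the varying coordinates. Its entries are at most 2 in absolute value. By concavity of $\log q_j$, every $z'$ in the polytope satisfies
$$\Phi(z')-\Phi(z)\le\langle s,z'-z\rangle+4\xi+6\xi m\le\langle s,z'-z\rangle+\delta/2 .$$

Run projected gradient ascent with these vectors. Its regret bound [19] holds for any sequence of vectors $s_i$. For a polytope of diameter $\Delta$ and vectors of norm at most $S$, the average of $\langle s_i,z'-z_i\rangle$ over $T$ steps is $O(\Delta S/\sqrt T)$ for every $z'$. Here $\Delta,S=O(\sqrt n)$, so polynomially many steps make this at most $\eta/2$.

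By concavity, the average iterate is within $\eta/2+\delta/2$ of optimal. The remaining slack allows all computations to be done with polynomially many bits. ∎

**III. Proof of Lemma 6.** Fix $1\le j\le d$ and write $F=F_j$. For $S\subseteq L$, let $\zeta_S=\mathbf 1_{N(C\cup S)}$ and $a_S=\nabla F(\zeta_S)$. We use three properties.

1. $\langle a_S,\zeta_S\rangle=j$. This is Euler's identity for the homogeneous polynomial $W_j$.
2. If $S\subseteq S'$, then $a_S\ge a_{S'}\ge0$, by Lemma 2(a).
3. For $r\in L$, we have $0\le F(\zeta_{S+r})-F(\zeta_S)\le2\delta$ and $a_{S+r}\ge e^{-2\delta}a_S$. The first statement follows from (7). The second holds because $a_S=\nabla W_j/W_j$, where the numerator does not decrease and the denominator grows by a factor of at most $e^{2\delta}$.

*The mean.* We claim that for every resource $y$,
$$u_y\,\mathbb E[a_{B,y}]\le e^{2\delta}\,\mathbb E[\zeta_{B,y}\,a_{B,y}]. \tag{8}$$
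This is clear for $y\in N(C)$. Otherwise, let $r_1,\dots,r_t$ be the members of $L$ that open $y$. Let $E_i$ be the event that $r_i$ is the first of them to lie in $B$. These events partition the event $\zeta_{B,y}=1$, so their probabilities sum to $u_y$.

By independence, the law of $B$ given $E_i$ is the unconditional law of $(B\setminus\{r_1,\dots,r_{i-1}\})+r_i$. This set is contained in $B+r_i$. Properties 2 and 3 therefore give
$$\mathbb E[a_{B,y}\mid E_i]\ge\mathbb E[a_{B+r_i,y}]\ge e^{-2\delta}\,\mathbb E[a_{B,y}].$$
Multiplying by $\Pr[E_i]$ and summing over $i$ proves (8).

Summing (8) over $y$ and using Property 1 gives $\mathbb E\langle a_B,u\rangle\le e^{2\delta}j$. Concavity gives $F(u)\le F(\zeta_B)+\langle a_B,u-\zeta_B\rangle$. Together with Jensen's inequality, this yields
$$0\le F(u)-\mathbb EF(\zeta_B)\le(e^{2\delta}-1)j\le3\delta d\le\eta. \tag{9}$$

*The variance.* Let $\Delta_r=\zeta_B-\zeta_{B-r}$, the indicator of the resources that only $r$ opens. These vectors have disjoint supports, so $\sum_r\Delta_r\le\zeta_B$. By concavity and Property 3,
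$$F(\zeta_B)-F(\zeta_{B-r})\le\langle a_{B-r},\Delta_r\rangle\le e^{2\delta}\langle a_B,\Delta_r\rangle .$$
So these differences sum to at most $e^{2\delta}j$, and each lies in $[0,2\delta]$. The Efron–Stein inequality gives
$$\operatorname{Var}F(\zeta_B)\le\mathbb E\sum_{r\in L}\big(F(\zeta_B)-F(\zeta_{B-r})\big)^2\le2\delta e^{2\delta}j\le3\delta d .$$

By Chebyshev's inequality, the probability that some $F_j(\zeta_B)$, $j\le d$, differs from its mean by more than $\eta$ is at most $3\delta d^2/\eta^2\le1/4$. Outside this event, (9) gives the required bound $2\eta$.

*The budget.* If $\beta_C=0$, then $L$ is empty and $C\cup B=C$ is feasible. Otherwise,
$$\mathbb E\rho(B)\le(1-\eta)\beta_C,\qquad \operatorname{Var}\rho(B)\le\sum_{r\in L}\rho(r)^2x_r\le\eta^2\beta_C^2/4 .$$
So $\Pr[\rho(B)>\beta_C]\le1/4$. A union bound finishes the proof. ∎

**IV. Proof of Corollary 1.** We may assume $\varepsilon<1/2$, and it suffices to obtain a loss of $O(\varepsilon)$. For a distribution $\pi$ on $\{0,\dots,d\}$ and $0<\sigma\le1$, let $\pi^\sigma$ be the distribution proportional to $\sigma^i\pi_i$. It is stochastically dominated by $\pi$.

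*Step 1: domination.* Let $\pi$ be the law of $K_{A^*}$, let $\sigma=(1-\varepsilon)\gamma$, and let $A$ satisfy (5). Then $\theta_i(A)\ge\sigma\theta_i(A^*)$ for all $i$. The infinite and zero odds show that both endpoints of the support of $K_A$ are at least the corresponding endpoints for $\pi$. On the common support, $\Pr[K_A=i]/\pi^\sigma_i$ is nondecreasing in $i$. So $K_A$ stochastically dominates $\pi^\sigma$.

*Step 2: the effect of $\sigma$.* We show that
$$\Pr_{\pi^\sigma}[K\ge j]\ge\sigma^j\Pr_\pi[K\ge j],\qquad \mathbb E_{\pi^\sigma}K\ge\sigma\,\mathbb E_\pi K. \tag{10}$$
By Lemma 3(c) and continuity, it suffices to treat $\pi_i\propto W_i(A^*)$ for $0\le i\le t=\min(d,|N(A^*)|)$, with $\pi_i=0$ for $i>t$.

By Lemma 2(c), the function $h(i)=\pi_{i+j}/\pi_i$ is nonincreasing on $\{0,\dots,t\}$. Therefore
$$\Pr_{\pi^\sigma}[K\ge j]=\sigma^j\,\mathbb E_{\pi^\sigma}h(K)\ge\sigma^j\,\mathbb E_\pi h(K)=\sigma^j\Pr_\pi[K\ge j].$$
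The same argument with the nonincreasing function $(i+1)\pi_{i+1}/\pi_i$ gives the second inequality in (10).

For fixed $d$, we choose the best listed set using the estimates of Section 6. Steps 1 and 2 then prove both parts of the corollary for fixed $d$.

*Step 3: large demands in (a).* Let $b=\lceil1/\varepsilon\rceil$ and $\ell=bj-1$, and suppose that $d>\ell$. Write $p_j'$ for the objective when the demand is $\ell$. We claim that for every $A$,
$$(1-\varepsilon)\,p_j(A)\le p_j'(A)\le p_j(A). \tag{11}$$
Given this, it suffices to solve the problem with the constant demand $\ell$.

By Lemma 3(c), we may again work with $\pi_i\propto W_i(A)$. Then $p_j'=\Pr_\pi[K\ge j\mid K\le\ell]$, which gives the upper bound in (11). If $t\le\ell$, the two probabilities are equal.

Otherwise, divide $\{0,\dots,\ell\}$ into $b$ consecutive blocks of length $j$. Let their probabilities be $P_1,\dots,P_b$, with sum $S$. Then $p_j'=1-P_1/S$. Since $h$ is nonincreasing,
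$$p_j=\mathbb E_\pi h(K)\le\mathbb E_\pi[h(K)\mid K\le\ell-j]=\frac{S-P_1}{S-P_b}.$$
Hence $p_j'/p_j\ge1-P_b/S$. Also $p_j'/p_j\ge p_j'=1-P_1/S$.

The difference $P_{i+1}-P_i$ is the sum of $\pi_a(h(a)-1)$ over the values $a$ in block $i$. Since $h$ is nonincreasing, once such a difference is negative, all later ones are negative. So the smallest $P_i$ is $P_1$ or $P_b$, and it is at most $S/b$. Thus $p_j'/p_j\ge1-1/b\ge1-\varepsilon$, which proves (11). ∎
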